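# An exact singular value decomposition for Fourier extensions on intervals and simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix of a discrete Fourier extension on an interval is a block of the DFT matrix, and its singular vectors are eigenvectors of a tridiagonal matrix. Matthysen and Huybrechs built a fast algorithm on this fact, knowing only that the singular values depend monotonically on the eigenvalues. We determine this dependence exactly and carry the theory over to simplices in every dimension $d$.

Let the samples and frequencies fill two suitably paired lattice simplices with sides $m\ge n$, and let $L>m$ be the DFT length. We construct commuting Hermitian matrices, with at most $2^{d+1}-1$ entries per row, whose joint eigenvectors are singular vectors. The squared singular values are given by an explicit polynomial in the joint eigenvalues. If $m+n+d<L$, each singular value and right singular vector is an explicit function of the minimizer of a strictly convex function of $n$ variables, and the formula for the singular value has only positive terms. For $d=1$ we obtain the singular values of all contiguous DFT blocks and the eigenvalues of the prolate matrix.

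Finally, among planar convex regions with no integer lattice width, only paired rectangles and paired triangles admit non-scalar Hermitian intertwining matrices of bounded stencil as $L\to\infty$.

## 1. Introduction

A Fourier extension (FE) approximates a function on a bounded domain by a Fourier series that is periodic on a larger box. With equispaced data, the coefficients solve a least squares problem whose matrix $A$ is a block of the DFT matrix. This block is exponentially ill-conditioned [1, 15], and regularized solutions are described by its singular value decomposition (SVD).

On an interval, the singular vectors are the periodic discrete prolate spheroidal sequences. They are accessible because $A'A$ commutes with a tridiagonal matrix [10, 19]. The first algorithm of Matthysen and Huybrechs [13] computes them in this way. It has to decide which eigenvalues of the tridiagonal matrix belong to which singular values. The authors prove that this mapping is monotone, remark that little else is known about it, and choose the index range experimentally.

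In several variables, the commuting matrix itself is missing. Commuting *differential* operators are known for balls [16] and ellipsoids [9], and they appear to be exceptional [11]. For the multivariate DFT we know of no earlier example beyond tensor products. The multivariate FE algorithm in [14] does without one.

In this paper we address both points. We show that DFT blocks indexed by two lattice simplices have a family of sparse commuting matrices, and we use this family to find the SVD. For simplices with sides $n\le m$ and $m+n+d<L$, the singular values are
$$
\sigma^2=\frac1{L^{d}}\,[s^{m-n}]\;\frac{1}{(1-s)^{d+1}}\prod_{j=1}^n\frac{1-2x_j\cos\gamma+x_j^2}{1-2sx_j\cos\gamma+s^2x_j^2},\qquad \gamma=\frac{\pi}{L}. \tag{1.1}
$$
Here $[s^r]$ extracts a Taylor coefficient. The numbers $x_j>0$ are determined by the system (3.5), which has exactly one solution for each $n$-element subset of $\{0,\dots,n+d-1\}$. A single singular value of a matrix with $\binom{n+d}{d}$ columns thus comes from a convex problem in $n$ variables.

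Our tools come from integrable lattice models. The sparse matrices are transfer matrices of the higher spin six-vertex model, whose Bethe ansatz is well known [4, 5, 12]. On the infinite line, our Fourier kernel is a known duality function for that model [6], and Proposition 3.1 is a twisted periodic version of this duality. The convexity argument goes back to Yang and Yang [20], and van Diejen used it on a lattice simplex [7].

The closest work on band limiting is by Bernard, Crampé and Vinet [2]. They apply a Bethe ansatz to the one-dimensional commuting matrix and relate its spectrum to that of the limiting operator. Expressions resembling the generating function in (1.1) occur for spin chains at roots of unity [8]. To our knowledge, formula (1.1) for the singular values is new even for $d=1$.

### 1.1. Overview of the paper

The FE matrix of a simplex is defined in §2. The sparse matrices and their eigenvectors are constructed in §3. In §4 we prove (1.1), describe the mapping between the two spectra, and specialize to the interval. Other planar domains are the subject of §5. Relative accuracy and a few examples are discussed in §6. The results concern the SVD itself, and we claim no new complexity bound for solving the FE system.

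## 2. Fourier extensions on simplices

### 2.1. Problem formulation

Fix integers $d\ge1$ and $1\le n\le m$, and a real number $L>m$. Put
$$
\gamma=\pi/L,\qquad \omega=e^{i\gamma},\qquad q=\omega^2 .
$$
The sample points are $p/L$ and the frequencies are $\kappa$, where $p,\kappa\in\mathbb Z^d$ satisfy
$$
p_b\ge0,\quad p_1+\dots+p_d\le m,\qquad\qquad n\ge\kappa_1\ge\dots\ge\kappa_d\ge0 .
$$
The FE matrix is
$$
A(p,\kappa)=L^{-d/2}\,q^{-p\cdot\kappa}.
$$
Translating either simplex multiplies $A$ by a unitary diagonal matrix, and changing the sign of the exponent conjugates it. Neither affects the singular values. We write $A'$ for the conjugate transpose.

A symmetric notation is convenient. Let $\Delta_n$ be the set of vectors $k=(k_0,\dots,k_d)$ of nonnegative integers with sum $n$. Index the frequencies by $k\in\Delta_n$ and the samples by $l\in\Delta_m$, through
$$
\kappa_b=k_b+\dots+k_d,\qquad p_b=l_{d+1-b}.
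$$
Then
$$
p\cdot\kappa=\langle k,l\rangle:=\sum_{a+b>d}k_al_b=\langle l,k\rangle .
$$
We also view $k$ as a configuration of $n$ particles at positions $d\ge a_1\ge\dots\ge a_n\ge0$, with $k_b$ particles at position $b$. Throughout, $(x;q)_r=\prod_{i=0}^{r-1}(1-xq^i)$.

### 2.2. The interval

For $d=1$, $A$ is a contiguous $M\times N$ block, with $M=m+1$ and $N=n+1$. (In [13], $m$ and $n$ denote half-sizes instead.) The commuting matrix $T_{N,M}$ of [10, 13, 19] is real symmetric and tridiagonal. Its rows are indexed by $\kappa=0,\dots,N-1$, and
$$
T_{N,M}(\kappa,\kappa)=-\cos(\gamma(2\kappa+1-N))\cos(\gamma M),\qquad
T_{N,M}(\kappa-1,\kappa)=\sin(\gamma\kappa)\sin(\gamma(N-\kappa)).
$$

## 3. Sparse commuting matrices and their eigenvectors

### 3.1. Construction

For a parameter $w$, define a $2\times2$ matrix with indices in $\{0,1\}$ by
$$
W(X)=\begin{pmatrix}1-wX&-w(1-X)\\ 1-qX&qX-w\end{pmatrix}.
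$$
For a function $f$ on $\Delta_n$, set
$$
(\mathcal T_{n,m}(w)f)(k)=\sum_{\varepsilon\in\{0,1\}^{d+1}}q^{m\varepsilon_0}\prod_{b=0}^dW_{\varepsilon_b\varepsilon_{b+1}}(q^{k_b})\;f(k^\varepsilon),
\qquad k^\varepsilon_b=k_b+\varepsilon_b-\varepsilon_{b+1},
$$
with indices modulo $d+1$. Terms with $k^\varepsilon\notin\Delta_n$ have weight zero, because $W_{01}(1)=0$. Finally, let
$$
H_{n,m}(x)=\omega^{-(m+n+d+1)}\,\mathcal T_{n,m}(\omega x).
$$
The same formulas with $m$ and $n$ exchanged define $H_{m,n}(x)$ on $\Delta_m$.

Each row has at most $2^{d+1}-1$ nonzero entries. This gives a tridiagonal matrix on the interval and a seven-point stencil on the triangle. As a polynomial in $x$, $H_{n,m}$ has degree at most $d+1$. Only constant $\varepsilon$ contribute to $x^{d+1}$, and the coefficient of $x^{d+1}$ is the scalar
$$
(-1)^{d+1}\,2\cos(\gamma(m-n)). \tag{3.1}
$$

**Proposition 3.1.** *For real $x$, the matrices $H_{n,m}(x)$ and $H_{m,n}(x)$ are Hermitian, and*
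$$
A\,H_{n,m}(x)=H_{m,n}(x)^{T}A .
$$
*In particular, $H_{n,m}(x)$ commutes with $A'A$. No relation between $m$, $n$ and $L$ is needed here.*

*Proof.* For $w=\omega x$ we have $\bar w=w/q$. Inspecting the four entries gives
$$
\overline{W_{ee'}(q^g)}=q^{-g-1}w^{e'-e}\,W_{1-e,1-e'}(q^{g+e-e'}).
$$
The powers of $w$ cancel around the cycle. The conjugate of the weight of $\varepsilon$ at $k$ is therefore $q^{-(m+n+d+1)}$ times the weight of $1-\varepsilon$ at $k^\varepsilon$. This proves the first claim.

Next, write $D(X)=\operatorname{diag}(1,X)$ and factor
$$
W(X)=\alpha D(X)\beta,\qquad \alpha=\begin{pmatrix}1&w\\1&q\end{pmatrix},\quad \beta=\begin{pmatrix}1&-w\\-1&1\end{pmatrix}.
$$
Passing from $k$ to $k^\varepsilon$ adds $\varepsilon_b-\varepsilon_0$ to $\kappa_b$. Hence
$$
\langle k^\varepsilon,l\rangle=\langle k,l\rangle+\sum_{b=0}^d l_{-b}\,\varepsilon_b-m\varepsilon_0 .
$$
Applying $\mathcal T_{n,m}(w)$ to the function $k\mapsto q^{\langle k,l\rangle}$ thus multiplies it by
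$$
\Phi(k,l)=\operatorname{tr}\prod_{b=0}^dD(q^{l_{-b}})\,\alpha\,D(q^{k_b})\,\beta .
$$
We have $\alpha^T=D(w)\alpha D(w)^{-1}$ and $\beta^T=D(w)\beta D(w)^{-1}$. Transposing inside the trace and replacing $b$ by $-b$ gives $\Phi(k,l)=\Phi(l,k)$. It follows that $H_{n,m}A'=A'H_{m,n}^T$, and taking adjoints finishes the proof. The value $x=0$ follows by continuity. ∎

### 3.2. Bethe vectors

Put
$$
\zeta(z)=\frac{1-z}{q-z},\qquad S(z,z')=\frac{z'-qz}{z'-z},\qquad \zeta_j=\zeta(z_j).
$$
Let $\operatorname{Sym}$ denote the sum over all permutations of the $z_j$. For distinct $z_1,\dots,z_n\notin\{0,q\}$, define
$$
\psi_z(k)=\operatorname{Sym}\Big\{\prod_{i<j}S(z_i,z_j)\prod_{i=1}^n\zeta_i^{\,a_i}\Big\}. \tag{3.2}
$$
At the vertex $k^\circ=(n,0,\dots,0)$ its value is $(q;q)_n/(1-q)^n$, as follows from Lemma 4.1 below with $s=1$. This value is nonzero because $n<L$.

**Lemma 3.2** (algebraic Bethe ansatz [4, 5, 12]). *The matrices $\mathcal T_{n,m}(w)$ commute for different $w$. If*
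$$
\zeta_j^{\,d+1}\prod_{l\ne j}S(z_j,z_l)=q^m\prod_{l\ne j}S(z_l,z_j),\qquad j=1,\dots,n, \tag{3.3}
$$
*then $\psi_z$ is a joint eigenvector, with eigenvalue*
$$
(1-w)^{d+1}\prod_jS(w,z_j)+q^m(q-w)^{d+1}\prod_jS(z_j,w).
$$

We record how this standard result applies in our normalization. Let $\mathcal L_b(w)$ be the $2\times2$ matrix whose $(e,e')$ entry is the operator $f(k_b)\mapsto W_{ee'}(q^{k_b})f(k_b+e-e')$. Direct multiplication gives the Yang–Baxter relation
$$
R\,(\mathcal L_b(w)\otimes1)(1\otimes\mathcal L_b(z))=(1\otimes\mathcal L_b(z))(\mathcal L_b(w)\otimes1)\,R,
$$
where
$$
R=\begin{pmatrix}w-qz&0&0&0\\0&q(w-z)&(1-q)w&0\\0&(1-q)z&w-z&0\\0&0&0&w-qz\end{pmatrix}.
$$
With $\mathcal M=\mathcal L_0\cdots\mathcal L_d$, we have $\mathcal T_{n,m}=\mathcal M_{00}+q^m\mathcal M_{11}$. The indicator $f_0$ of the empty configuration is annihilated by $\mathcal M_{10}$. It is an eigenvector of $\mathcal M_{00}$ and $\mathcal M_{11}$, with eigenvalues $(1-w)^{d+1}$ and $(q-w)^{d+1}$. The lemma is then the usual statement about the vector $\mathcal M_{01}(z_1)\cdots\mathcal M_{01}(z_n)f_0$. By the symmetrization formula of [4, 5], this vector equals $\psi_z\prod_j(q-1)z_j(q-z_j)^d$.

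Now set $z_j=\omega x_j$ and $P(x)=\prod_j(x-x_j)$. By Lemma 3.2, the eigenvalue $t(x)$ of $H_{n,m}(x)$ satisfies
$$
t(x)P(x)=\omega^{-m-n}(\omega^{-1}-x)^{d+1}P(qx)+\omega^{m+n}(\omega-x)^{d+1}P(x/q). \tag{3.4}
$$

**Lemma 3.3.** *Let $t$ be a polynomial of degree at most $d+1$ whose coefficient of $x^{d+1}$ is (3.1). Exactly one monic $P$ of degree $n$ satisfies (3.4) in all degrees above $d$. Its coefficients are polynomials in those of $t$. They depend rationally on $\omega$, without poles for $L>m$.*

*Proof.* Insert $x^r$ for $P$ in the difference of the two sides. The result has degree at most $r+d+1$, with top coefficient
$$
(-1)^{d+1}\,4\sin(\gamma(m-r))\sin(\gamma(n-r)).
$$
This vanishes for $r=n$ and is nonzero for $0\le r<n$. The system for the coefficients of $P$ is therefore triangular and nonsingular. ∎

### 3.3. A complete set of eigenvectors

For $0<a<\pi/2$, let
$$
\varphi_a(\lambda)=2\arctan(\cot a\,\tanh\lambda).
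$$
This function is odd and strictly increasing, and it approaches $\pm(\pi-2a)$ exponentially fast. For a set $I=\{I_1<\dots<I_n\}\subset\{0,\dots,n+d-1\}$, consider the equations
$$
(d+1)\varphi_{\gamma/2}(\lambda_j)+\sum_{l\neq j}\varphi_\gamma(\lambda_j-\lambda_l)=c_j,\qquad c_j=\pi(n+d-2I_j)-\gamma(2m+d+1). \tag{3.5}
$$

**Theorem 3.4.** *Let $n\le m$ and $m+n+d<L$. For each $I$, (3.5) has a unique real solution, which is the minimizer of a strictly convex function. Put $x_j=e^{2\lambda_j}$, $z_j=\omega x_j$ and $\psi_I=\psi_z$. The vectors $\psi_I$ form an orthogonal basis of joint eigenvectors of the matrices $H_{n,m}(x)$, with pairwise different eigenvalues $t(x)$.*

*Proof.* Let $\Theta_a$ be the even primitive of $\varphi_a$ that vanishes at zero. System (3.5) says that $\nabla E=0$, where
$$
E(\lambda)=(d+1)\sum_j\Theta_{\gamma/2}(\lambda_j)+\sum_{j<l}\Theta_\gamma(\lambda_j-\lambda_l)-\sum_jc_j\lambda_j .
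$$
The function $E$ is strictly convex. It differs by a bounded amount from
$$
E_\infty(\lambda)=(d+1)(\pi-\gamma)\sum_j|\lambda_j|+(\pi-2\gamma)\sum_{j<l}|\lambda_j-\lambda_l|-\sum_jc_j\lambda_j .
$$
For a set $J$ of $r\ge1$ indices,
$$
\tbinom r2\le\sum_{j\in J}I_j\le r(n+d-1)-\tbinom r2 .
$$
Substituting these bounds gives
$$
E_\infty(\mathbf 1_J)\ge2\gamma r(m-n+r),\qquad E_\infty(-\mathbf 1_J)\ge2\gamma r(L-m-n-d-1+r). \tag{3.6}
$$
Both right-hand sides are positive. Since
$$
E_\infty(\lambda)=\int_0^\infty\big(E_\infty(\mathbf 1_{\{\lambda_j>u\}})+E_\infty(-\mathbf 1_{\{\lambda_j<-u\}})\big)\,du,
$$
the function $E$ is coercive and has a unique critical point. The $\lambda_j$ are distinct because the $c_j$ are.

From the identity $\sinh(\lambda+ia)/\sinh(\lambda-ia)=-e^{-i\varphi_a(\lambda)}$ we obtain
$$
\omega\zeta_j=-e^{-i\varphi_{\gamma/2}(\lambda_j)},\qquad \frac{S(z_j,z_l)}{S(z_l,z_j)}=-e^{-i\varphi_\gamma(\lambda_j-\lambda_l)} . \tag{3.7}
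$$
So (3.5) implies (3.3), and $\psi_I$ is a nonzero joint eigenvector.

The eigenvalue $t$ determines $P$ by Lemma 3.3, and the roots of $P$ determine $I$ through (3.5). Different sets $I$ therefore give different eigenvalues, and their eigenvectors are orthogonal by Proposition 3.1. There are $\binom{n+d}{n}=|\Delta_n|$ such sets. ∎

## 4. The singular value decomposition

### 4.1. Two identities

The first identity is of the type used by Tracy and Widom [18]. Both are identities of rational functions in all variables, including $q$.

**Lemma 4.1.** *For $r\ge0$,*
$$
\operatorname{Sym}\Big\{\prod_{i<j\le r}S(z_i,z_j)\prod_{i=1}^r\Big(1-\zeta_1\cdots\zeta_i\,\frac{1-s}{1-sq^{-i}}\Big)^{-1}\Big\}=\prod_{i=1}^r\frac{(s-q^i)(q-z_i)}{(1-q)(q-sz_i)}, \tag{4.1}
$$
$$
\operatorname{Sym}\Big\{\prod_{i<j\le r}S(z_i,z_j)\prod_{i=1}^r\Big(1-\frac1{\zeta_{r-i+1}\cdots\zeta_r}\,\frac{1-s}{1-sq^{i}}\Big)^{-1}\Big\}=\prod_{i=1}^r\frac{(1-sq^i)(1-z_i)}{(1-q)(1-sz_i)}. \tag{4.2}
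$$

*Proof.* In (4.1) the factor with $i=r$ is symmetric. Sort the permutations by their last variable. By induction it then suffices to prove
$$
\sum_{j=1}^r\frac{q-sz_j}{q-z_j}\prod_{l\ne j}S(z_l,z_j)=\frac{s-q^r+(1-s)q^r\zeta_1\cdots\zeta_r}{1-q}.
$$
Consider the function
$$
\frac{q-sy}{y(q-y)}\prod_{l=1}^r\frac{y-qz_l}{y-z_l}.
$$
Its residue at $y=z_j$ is $1-q$ times the $j$th summand. Its residues at $0$ and $q$ are $q^r$ and $-(1-s)q^r\zeta_1\cdots\zeta_r$. The finite residues add up to $s$, which proves (4.1).

For (4.2), apply (4.1) with $q^{-1}$ in place of $q$ and $z_{r+1-i}/q$ in place of $z_i$. This inverts each $\zeta$ and divides the product of the factors $S$ by $q^{r(r-1)/2}$. ∎

For disjoint index sets, write $S(J,K)=\prod_{j\in J,\,i\in K}S(z_j,z_i)$.

**Lemma 4.2.** *Summing over all ordered splittings $K\sqcup J=\{1,\dots,n\}$,*
$$
\sum S(J,K)\,(s;q)_{|K|}\prod_{i=1}^{|J|}(s-q^i)\prod_{j\in K}(q-sz_j)\prod_{j\in J}(1-sz_j)=(q;q)_n\,s^n\prod_{j=1}^n(1-z_j).
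$$

*Proof.* We may take $q$ generic. The left side is symmetric in $z$ and has at most simple poles along $z_i=z_j$, so it is a polynomial. It has degree at most one in each variable. Both sides are thus linear combinations of elementary symmetric polynomials, and it suffices to compare them at $z_j=vq^j/s$ for all $v$.

At these points $S(J,K)$ vanishes unless $K=\{1,\dots,r\}$ for some $r$. In that case it equals $(q;q)_n/((q;q)_r(q;q)_{n-r})$. The claim becomes
$$
\sum_{r=0}^n\frac{(s;q)_r\,(q/s;q)_{n-r}}{(q;q)_r\,(q;q)_{n-r}}\,\frac{(q/s)^r}{1-vq^r}=\frac{(qv/s;q)_n}{(v;q)_{n+1}} .
$$
This is the partial fraction expansion of the right side in $v$, because
$$
\frac{(q^{1-r}/s;q)_r}{(q^{-r};q)_r}=\Big(\frac qs\Big)^r\frac{(s;q)_r}{(q;q)_r}.\qquad∎
$$

### 4.2. The singular values

**Theorem 4.3.** *Let $d\ge1$, $n\le m$ and $m+n+d<L$. The vectors $\psi_I$ of Theorem 3.4 form an orthogonal basis of right singular vectors of $A$. The singular value $\sigma_I$ belonging to $\psi_I$ is positive and is given by (1.1), with $x_j=e^{2\lambda_j}$ from (3.5). In particular, for $m=n$,*
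$$
\sigma_I=L^{-d/2}\prod_{j=1}^n|e^{i\pi/L}-x_j| .
$$

The left singular vectors are then proportional to $A\psi_I$.

*Proof.* The joint eigenspaces of the $H_{n,m}(x)$ are one-dimensional and invariant under $A'A$. Hence $A'A\psi_I=\sigma_I^2\psi_I$ for some $\sigma_I\ge0$. We evaluate this equation at the vertex $k^\circ$, where $\kappa=0$. With $\kappa_{d+1}=0$,
$$
L^d\,(A'A)(k^\circ,k)=\sum_pq^{-p\cdot\kappa}=[s^m]\prod_{b=1}^{d+1}\frac1{1-sq^{-\kappa_b}} .
$$
Therefore
$$
L^d\sigma_I^2\,\frac{(q;q)_n}{(1-q)^n}=[s^m]F(s),\qquad F(s)=\sum_{k\in\Delta_n}\psi_I(k)\prod_{b=1}^{d+1}\frac1{1-sq^{-\kappa_b}} . \tag{4.3}
$$

*Summation over the simplex.* Set $a_0=d+1$, $a_{n+1}=0$ and $g_r=a_r-a_{r+1}$. Exactly $g_r$ of the numbers $\kappa_1,\dots,\kappa_{d+1}$ equal $r$. As $k$ varies, $(g_0,\dots,g_n)$ runs through all nonnegative integer vectors with sum $d+1$ and $g_0\ge1$. Put
$$
y_r=\frac{\zeta_1\cdots\zeta_r}{1-sq^{-r}},\qquad r=0,\dots,n .
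$$
These rational functions of $s$ are distinct, since their poles are. The plane wave $\prod_i\zeta_i^{a_i}$ in (3.2) contributes
$$
\sum_g\prod_{r}y_r^{g_r}=\sum_{r=0}^n y_r^{\,d+1}\,\frac{y_0}{y_r}\prod_{r'\ne r}\Big(1-\frac{y_{r'}}{y_r}\Big)^{-1}, \tag{4.4}
$$
by the partial fraction formula for complete symmetric polynomials.

*Summation over permutations.* Multiply (4.4) by $\prod_{i<j}S(z_i,z_j)$ and symmetrize. Write the result as
$$
F(s)=\sum_{r=0}^nF_r(sq^{-r}),
$$
so that $F_r(s)$ is the $r$th term with $s$ replaced by $q^rs$.

In $F_r$, group the permutations by the set $K$ of their first $r$ indices, and let $J$ be its complement. The factors with $r'>r$ are summed over the orderings of $J$ by (4.1). Those with $r'<r$ are summed over the orderings of $K$ by (4.2). With $\zeta_K=\prod_{j\in K}\zeta_j$, the remaining factors are $S(K,J)$ and
$$
y_r^{\,d+1}=\frac{\zeta_K^{\,d+1}}{(1-s)^{d+1}},\qquad \frac{y_0}{y_r}=\frac{1-s}{\zeta_K\,(1-sq^r)} .
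$$
We obtain
$$
F_r(s)=\frac{\prod_{j=1}^n(q-z_j)}{(1-q)^n(1-s)^{d+1}}\sum_{|K|=r}\zeta_K^{\,d+1}S(K,J)\,\frac{(s;q)_r\prod_{i=1}^{n-r}(s-q^i)}{\prod_{j\in K}(1-sz_j)\prod_{j\in J}(q-sz_j)} .
$$

*The Bethe equations.* Multiply the equations (3.3) over $j\in K$. The factors with both indices in $K$ are nonzero and cancel, leaving
$$
\zeta_K^{\,d+1}S(K,J)=q^{mr}S(J,K).
$$
Each $F_r$ is regular at $s=0$, and $[s^m]F_r(sq^{-r})=q^{-mr}[s^m]F_r(s)$. The two powers of $q$ cancel, so Lemma 4.2 evaluates the sum over all $K$:
$$
[s^m]F(s)=\frac{(q;q)_n}{(1-q)^n}\,[s^m]\,\frac{s^ng(s)}{(1-s)^{d+1}},\qquad g(s)=\prod_{j=1}^n\frac{(1-z_j)(q-z_j)}{(1-sz_j)(q-sz_j)} . \tag{4.5}
$$
Since $z_j=\omega x_j$, equations (4.3) and (4.5) give (1.1).

Finally,
$$
\frac1{1-2sx\cos\gamma+s^2x^2}=\sum_{r\ge0}\frac{\sin((r+1)\gamma)}{\sin\gamma}\,x^rs^r .
$$
The coefficients with $r\le m-n$ are positive. Thus $L^d\sigma_I^2$ is $\prod_j|\omega-x_j|^2$ times a polynomial in the $x_j$ of degree $m-n$ with positive coefficients. ∎

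### 4.3. The mapping between the two spectra

The relation between eigenvalues and singular values does not need the restriction $m+n+d<L$.

**Theorem 4.4.** *Let $d\ge1$ and $n\le m<L$. Let $v\neq0$ satisfy $H_{n,m}(x)v=t(x)v$ for all $x$. Then (3.4) has a unique monic solution $P$ of degree $n$, and $A'Av=\sigma^2v$, where $\sigma^2$ is given by (1.1) with $x_1,\dots,x_n$ the complex roots of $P$. In particular, $A'A$ is an explicit polynomial in the sparse coefficient matrices of $H_{n,m}(x)$.*

*Proof.* The coefficient matrices of $H_{n,m}(x)$ commute. Substituting them for the coefficients of $t$ in Lemma 3.3 produces a matrix polynomial $\mathbf P(x)$. After multiplication by $L^d$, the right side of (1.1) is a polynomial in the coefficients of $P$ and in $\omega^{\pm1}$. We may therefore evaluate it at $\mathbf P$, obtaining a matrix $\mathbf G$.

We claim that $\mathbf P$ satisfies (3.4) with $t=H_{n,m}$, and that $\mathbf G=L^dA'A$. For fixed $d,m,n$, both claims are identities between matrices of rational functions of $\omega$, with no poles for $L>m$. By Theorems 3.4 and 4.3 they hold on a basis for every real $L>m+n+d$. Hence they hold identically. Now apply them to $v$. ∎

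### 4.4. The interval

For $d=1$, expanding the definition of $H_{n,m}$ gives
$$
H_{n,m}(x)=2\cos(\gamma(M+N))+4x\,U\,T_{N,M}\,U^{-1}+2x^2\cos(\gamma(M-N)),\qquad U=\operatorname{diag}(\omega^{m\kappa}). \tag{4.6}
$$
The previous theorems then describe the mapping considered in [13]. Write $s_r=\sin(r\gamma)$.

**Corollary 4.5.** *Let $2\le N\le M\le L$, and let $A$ be a contiguous $M\times N$ block.*

*(a) Let $\theta$ be an eigenvalue of $T_{N,M}$. Set $e_{-1}=0$, $e_0=1$, and for $0\le i\le N-2$ define $e_{i+1}$ by*
$$
s_{i+1}\,s_{M-N+i+1}\,e_{i+1}=\big(\theta+\cos(\gamma(M-N+2i+1))\big)e_i+s_{N-i}\,s_{M+i}\,e_{i-1}. \tag{4.7}
$$
*The singular value belonging to $\theta$ is given by (1.1), with $x_j$ the roots of $P(x)=\sum_i(-1)^ie_ix^{N-1-i}$. For $M=N$ it equals $L^{-1/2}|P(e^{i\pi/L})|$.*

*(b) If $M+N\le L$, the squared singular values are*
$$
\sigma_I^2=\frac ML+\frac1{L\sin\gamma}\sum_{j=1}^{N-1}\sin\varphi_{\gamma/2}(\lambda_j),
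$$
*where $\lambda$ solves (3.5) and $I$ omits one element of $\{0,\dots,N-1\}$.*

*Proof.* For (a), insert (4.6) in (3.4), compare the coefficients of $x^{N-i}$, and use Theorem 4.4.

For (b), (4.5) shows that $L\sigma_I^2$ is minus the sum of the residues of $s^{n-m-1}g(s)/(1-s)^2$ at its nonzero poles. The poles $q/z_j$ and $1/z_j$ are simple, and the ratio of their residues is
$$
-q^{-m}\zeta_j^2\prod_{l\ne j}\frac{S(z_j,z_l)}{S(z_l,z_j)}=-1 .
$$
Only the pole at $s=1$ remains. As $g(1)=1$, it gives $L\sigma_I^2=m-n+1-g'(1)$. By (3.7),
$$
g'(1)=\sum_j\Big(\frac{z_j}{1-z_j}+\frac{z_j}{q-z_j}\Big)=-n-\sum_j\frac{\sin\varphi_{\gamma/2}(\lambda_j)}{\sin\gamma}.\qquad∎
$$

**Remark.** For integer $L$, the condition in (b) costs nothing. If $M+N>L$, the CS decomposition of the unitary DFT matrix shows that $M+N-L$ singular values equal one. The others are those of the complementary $(L-M)\times(L-N)$ block. Its transpose either satisfies the condition or has at most one column.

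### 4.5. Adaptation for the continuous FE

The Gram matrix of the continuous FE with extension length $T=1/\rho$ is the prolate matrix [17]. Its entries are $\sin(\pi\rho(i-j))/(\pi(i-j))$, with $\rho$ on the diagonal.

**Corollary 4.6.** *Let $0<\rho<1$ and $N\ge2$. The eigenvalues of the $N\times N$ prolate matrix are*
$$
\rho+\frac1\pi\sum_{j=1}^{N-1}\frac{4u_j}{1+4u_j^2}.
$$
*Here $u$ is the unique real solution of*
$$
2\arctan(2u_j)+\sum_{l\ne j}\arctan(u_j-u_l)=\pi\Big(\frac N2-\rho-I_j\Big),
$$
*and $I$ runs through the $(N-1)$-element subsets of $\{0,\dots,N-1\}$.*

*Proof.* Let $L\to\infty$ with $M/L\to\rho$ and $N$ fixed. Then $A'A$ converges to a matrix that is unitarily similar to the prolate matrix.

The convex functions $E(\gamma u)/\gamma$ converge locally uniformly to a strictly convex function whose critical point equations are the ones stated. The bounds (3.6) tend to $2\pi r\rho$ and $2\pi r(1-\rho)$, so the limit is coercive by the same argument as before. The minimizers therefore converge. Now pass to the limit in Corollary 4.5(b). ∎

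## 5. Other planar domains

The explicit approach of [13] uses two sparse Hermitian matrices, one on each side of $A$. We now determine the planar convex regions that have such a pair.

Let $\Omega,\Gamma\subset\mathbb R^2$ be convex bodies. For integer $L$, let $A_L=(q^{-p\cdot\kappa})$, with $p\in L\Omega\cap\mathbb Z^2$ and $\kappa\in L\Gamma\cap\mathbb Z^2$. A *sparse pair of radius $r$* consists of Hermitian matrices $G$ and $\tilde G$ with the following properties:

- $GA_L=A_L\tilde G$, and $G$ is not scalar;
- the entries of both matrices vanish when their indices differ by more than $r$ in the maximum norm.

**Theorem 5.1.** *Assume that neither $\nu\cdot\Omega$ nor $\nu\cdot\Gamma$ is an interval of integer length, for any nonzero $\nu\in\mathbb Z^2$. Then sparse pairs of some fixed radius exist for infinitely many $L$ if and only if one of the following holds, in a suitable basis of $\mathbb Z^2$ and its dual basis:*

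1. *$\Omega$ and $\Gamma$ are rectangles with sides parallel to the axes;*
2. *$\Omega$ and $\Gamma$ arise from $\{x_1,x_2\ge0,\ x_1+x_2\le1\}$ and $\{1\ge y_1\ge y_2\ge0\}$ by translations and nonzero real dilations.*

The assumption keeps opposite edges from lying on the same closed line of the torus. It excludes only countably many dilates of a given body. A disc that satisfies it has no sparse pair, in contrast with the continuous problem [16].

*Proof.* Sufficiency follows from Proposition 3.1, using a tensor product for rectangles. For necessity, let $L$ be large.

*Polynomial entries.* Put $a_\delta(p)=G(p,p+\delta)$ and $b_k(\kappa)=\tilde G(\kappa+k,\kappa)$. Give these the value zero when $p+\delta$ or $\kappa+k$ lies outside the index set. The intertwining relation reads
$$
\sum_{|\delta|\le r}a_\delta(p)q^{-\delta\cdot\kappa}=\sum_{|k|\le r}b_k(\kappa)q^{-k\cdot p}.
$$
Both index sets contain large squares, on which these characters are linearly independent. Hence there are coefficients $c_{k\delta}$ with
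$$
a_\delta(p)=\sum_kc_{k\delta}q^{-k\cdot p},\qquad b_k(\kappa)=\sum_\delta c_{k\delta}q^{-\delta\cdot\kappa}.
$$
Extend these functions to $\mathbb Z^2$. The relation $a_{-\delta}(p+\delta)=\overline{a_\delta(p)}$ holds on a large square, and hence everywhere. It follows that the support of $c$ is symmetric about the origin. It also follows that $a_\delta(p)=0$ whenever exactly one of $p$ and $p+\delta$ lies in $L\Omega$. The same holds for $b_k$ and $L\Gamma$.

Pass to a subsequence on which the support of $c$ is fixed. Let $\mathcal K$ and $\mathcal D$ be the convex hulls of the $k$ and the $\delta$ that occur in it. If $\mathcal D=\{0\}$, each $b_k$ is constant, hence zero for $k\ne0$, and $G$ is scalar. So $\mathcal D\ne\{0\}$, and likewise $\mathcal K\ne\{0\}$.

*Both bodies are polygons.* We use the following theorem of Beukers and Smyth [3]. Suppose a nonzero complex Laurent polynomial in $Z=(Z_1,Z_2)$ has no factor $Z^\nu-\eta$ with $\eta$ a root of unity. Then it has at most $22V$ zeros at pairs of roots of unity, where $V$ is the area of its Newton polygon.

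Choose $\delta\neq0$ with $a_\delta\ne0$, and view $a_\delta$ as a Laurent polynomial in $Z_i=q^{-p_i}$. Remove its binomial factors of the above form and apply the theorem. The lattice zeros of $a_\delta$ within distance $r$ of $L\Omega$ then lie on a bounded number of lines, with integer normals of bounded size.

Let $x\in\partial\Omega$ be such that $x+\mathbb R\delta$ meets the interior of $\Omega$. Then $x$ is a limit of points $p/L$ for which exactly one of $p$ and $p+\delta$ lies in $L\Omega$. The rest of $\partial\Omega$ lies on two lines parallel to $\delta$. Taking a subsequence along which the rescaled lines converge, we find that $\Omega$ is a polygon with rational slopes. So is $\Gamma$. Denote their primitive outer normals by $\nu_e$ and $\mu_f$.

*Newton polygons.* Along the edge $e$, the function $a_\delta$ vanishes on long segments of $|\nu_e\cdot\delta|$ consecutive lattice lines $\nu_e\cdot p=h$. It is therefore divisible by the corresponding binomials $Z^{\nu_e}-q^{-h}$. These binomials are pairwise coprime. For opposite edges, this uses the assumption on the widths.

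The Newton polygon of each nonzero $a_\delta$ thus contains a translate of
$$
\sum_e|\nu_e\cdot\delta|\,[-\nu_e/2,\ \nu_e/2]. \tag{5.1}
$$
Since $\mathcal K$ is convex and symmetric, it contains (5.1) itself. Define the invertible matrices $C_\Omega=\frac12\sum_e\nu_e\nu_e^T$ and $C_\Gamma=\frac12\sum_f\mu_f\mu_f^T$. We conclude that
$$
C_\Omega\mathcal D\subset\mathcal K,\qquad C_\Gamma\mathcal K\subset\mathcal D .
$$
In particular, $\mathcal D$ and $\mathcal K$ have the same dimension.

*Dimension one.* Let $\delta_0$ and $k_0$ be primitive vectors along $\mathcal D$ and $\mathcal K$. By (5.1), each edge of $\Omega$ is parallel to $\delta_0$ or normal to $k_0$. The dual statement holds for $\Gamma$. Then $C_\Gamma C_\Omega\delta_0=(k_0\cdot\delta_0)^2\delta_0$, which forces $|k_0\cdot\delta_0|=1$. This is case 1.

*Dimension two.* Now $C_\Gamma C_\Omega$ has spectral radius at most one. The integer matrix $B=(\nu_e\cdot\mu_f)$ therefore has rank two and norm at most $2$, so $\sum B_{ef}^2\le8$. Each row and each column has a positive and a negative entry. Hence all entries lie in $\{0,\pm1\}$, and each polygon has at most four edges.

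Suppose one polygon, say $\Omega$, has four edges. Then $B^TB$ is the Laplacian of a multigraph with four edges, and its nonzero eigenvalues are $4,4$. On three vertices its off-diagonal entries would be $-4/3$, which is impossible. So there are four vertices, each of degree two, and the graph consists of two double edges. This is case 1 again.

Finally, suppose both polygons are triangles, and choose a positive vector $\tau$ with $B\tau=0$. If some row had no zero entry, then after relabelling $\tau_3=\tau_1+\tau_2$. Every row would be $\pm(1,1,-1)$ or $\pm(1,-1,0)$, and two edges of $\Omega$ would be parallel. So each row is a permutation of $(1,-1,0)$, and likewise each column.

The $\nu_e$ therefore sum to zero. Two of them form a lattice basis, because $B$ has a minor equal to $\pm1$. Each $\mu_f$ is orthogonal to a different $\nu_e$. This is case 2. ∎

## 6. Accuracy and examples

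### 6.1. Relative accuracy

Although $A$ is exponentially ill-conditioned, its description through (3.5) is only polynomially sensitive.

**Proposition 6.1.** *Let $n\le m$ and $L\ge m+n+d+1$. Suppose $\tilde\lambda\in\mathbb R^n$ satisfies each equation in (3.5) with an error of at most $\eta\le\gamma$. Let $\tilde\sigma^2$ be the value of (1.1) at $x_j=e^{2\tilde\lambda_j}$. Then*
$$
|\log(\tilde\sigma^2/\sigma_I^2)|\le2n^3L^3\eta .
$$

*Proof.* Move the right side of (3.5) linearly from $c$ to the one attained by $\tilde\lambda$. The left sides of (3.6) remain at least $\gamma r$. The solution therefore exists along the whole path, and it is smooth because the Hessian $\mathcal H$ of $E$ is positive definite.

View $\mathcal H$ as a grounded graph Laplacian. It has weight $\varphi_\gamma'(\lambda_j-\lambda_l)$ between $j$ and $l$, and weight $(d+1)\varphi'_{\gamma/2}(\lambda_j)$ between $j$ and the ground. Here
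$$
\varphi_a'(\lambda)=\frac{2\sin2a}{\cosh2\lambda-\cos2a}.
$$
For $a\le\pi/4$ and $\lambda,u\ge0$, we have $\varphi_a'(\lambda+u)\le\varphi_a'(\lambda)/\cosh 2u$. Integrating over $u$ gives $\pi-2a-\varphi_a(\lambda)\le\varphi_a'(\lambda)$. We also have $2\varphi'_{\gamma/2}\ge\varphi_\gamma'$.

Order the $\lambda_j$ decreasingly, and suppose $\lambda_r\ge0$. Adding the first $r$ equations expresses $E_\infty(\mathbf 1_{\{1,\dots,r\}})\ge\gamma r$ as a sum of at most $rL$ terms of the form $\pi-2a-\varphi_a$. By monotonicity, $r$ is joined to the ground or to $r+1$ with weight at least $\gamma/L$. Symmetrically, an index $r$ with $\lambda_r<0$ is so joined to the ground or to $r-1$. If such an edge joins a nonnegative and a negative $\lambda$, both its ends have at least the same weight to the ground.

Every index thus reaches the ground along at most $n$ edges of weight at least $\gamma/L$. Hence
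$$
y^T\mathcal Hy\ge\frac{\gamma}{nL}\|y\|_\infty^2 ,
$$
and integrating along the path gives $\|\tilde\lambda-\lambda\|_\infty\le n^2L\eta/\gamma$.

Finally, use the positive representation at the end of the proof of Theorem 4.3, together with $x/|\omega-x|\le1/\sin\gamma$. This gives
$$
\sum_j\Big|\frac{\partial\log\sigma^2}{\partial\log x_j}\Big|\le m-n+\frac{2n}{\sin\gamma}\le2nL .
$$
Combining the two bounds proves the claim. ∎

### 6.2. Examples

We report no floating point experiments. The following cases can be checked by hand.

*A $3\times3$ block.* The odd eigenvector of $T_{3,3}$ has $\theta=-\cos2\gamma\cos3\gamma$. Recurrence (4.7) gives $e_1=s_2s_3/s_1^2$ and $e_2=s_5/s_1$, so that $|P(\omega)|=2\sin2\gamma$. This is $|q-q^{-1}|$, the singular value of $(q^{jk})_{j,k=-1}^1$ on the odd vector.

*The prolate matrix.* For $N=3$, $\rho=\frac12$ and $I=\{0,1\}$, the solution in Corollary 4.6 is $u_{1,2}=(\sqrt2\pm1)/2$. It yields $\frac12+\frac{\sqrt2}{\pi}$. This is the largest eigenvalue of the $3\times3$ tridiagonal matrix with diagonal $\frac12$ and off-diagonal $\frac1\pi$.

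*A triangle.* Take $d=m=n=2$ and $I=\{0,1\}$. To first order in $\gamma$, (3.5) reads
$$
3\,\frac{x_j+1}{x_j-1}+2\,\frac{x_j+x_l}{x_j-x_l}=7,\qquad\{j,l\}=\{1,2\},
$$
with solution $x_{1,2}=5\pm\sqrt{10}$. The product $\prod_j|1-x_j|$ equals $6$. This is the norm of the $6\times6$ matrix of ones, which is the limit of $LA$ as $L\to\infty$.

## References

[1] A. H. Barnett, How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix?, *SIAM Rev.* 64 (2022).

[2] P.-A. Bernard, N. Crampé and L. Vinet, Time and band limiting operator and Bethe ansatz, arXiv:2201.04589.

[3] F. Beukers and C. J. Smyth, Cyclotomic points on curves, in *Number Theory for the Millennium I*, A K Peters, 2002.

[4] A. Borodin, On a family of symmetric rational functions, *Adv. Math.* 306 (2017).

[5] A. Borodin and L. Petrov, Higher spin six vertex model and symmetric rational functions, *Selecta Math.* 24 (2018).

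[6] I. Corwin and L. Petrov, Stochastic higher spin vertex models on the line, *Comm. Math. Phys.* 343 (2016).

[7] J. F. van Diejen, Diagonalization of an integrable discretization of the repulsive delta Bose gas on the circle, *Comm. Math. Phys.* 267 (2006).

[8] K. Fabricius and B. M. McCoy, Evaluation parameters and Bethe roots for the six-vertex model at roots of unity, in *MathPhys Odyssey 2001*, Birkhäuser, 2002.

[9] E. Faou and Y. Le Hénaff, A generalized spectral concentration problem and the varying masks algorithm, arXiv:2410.01465.

[10] F. A. Grünbaum, Eigenvectors of a Toeplitz matrix: discrete version of the prolate spheroidal wave functions, *SIAM J. Algebraic Discrete Methods* 2 (1981).

[11] F. A. Grünbaum, L. Longhi and M. Perlstadt, Differential operators commuting with finite convolution integral operators: some non-abelian examples, *SIAM J. Appl. Math.* 42 (1982).

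[12] V. E. Korepin, N. M. Bogoliubov and A. G. Izergin, *Quantum Inverse Scattering Method and Correlation Functions*, Cambridge University Press, 1993.

[13] R. Matthysen and D. Huybrechs, Fast algorithms for the computation of Fourier extensions of arbitrary length, *SIAM J. Sci. Comput.* 38 (2016); arXiv:1509.00206.

[14] R. Matthysen and D. Huybrechs, Function approximation on arbitrary domains using Fourier extension frames, *SIAM J. Numer. Anal.* 56 (2018); arXiv:1706.04848.

[15] R. Shah and J. Urschel, On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices, arXiv:2604.15135.

[16] D. Slepian, Prolate spheroidal wave functions, Fourier analysis and uncertainty IV, *Bell System Tech. J.* 43 (1964).

[17] D. Slepian, Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case, *Bell System Tech. J.* 57 (1978).

[18] C. A. Tracy and H. Widom, Integral formulas for the asymmetric simple exclusion process, *Comm. Math. Phys.* 279 (2008).

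[19] W. Y. Xu and C. Chamzas, On the periodic discrete prolate spheroidal sequences, *SIAM J. Appl. Math.* 44 (1984).

[20] C. N. Yang and C. P. Yang, Thermodynamics of a one-dimensional system of bosons with repulsive delta-function interaction, *J. Math. Phys.* 10 (1969).
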